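# The Critical Update Period for Adaptive Step-Sizes in Bregman Proximal SAGA

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive versions of SAGA recompute the step-size once every $m$ iterations, typically with $m$ equal to the number $n$ of components. We determine how large $m$ must be for a cap on the step-size to guarantee convergence. We consider convex composite problems with $L$-smooth components, Bregman proximal steps, and a cap $c/L$ for a constant $c\le 1/9$. In the worst case over dimensions and distance generating functions, the critical period is $n^{1+2c/(2+c)+o(1)}$.

Above this period, every rule that chooses each block's step-size from past information converges, whether or not the step-sizes are monotone. Below it, and in particular at $m=n$, SAGA-BB with damping at least $n^5$ can amplify its initial error exponentially although all its step-sizes respect the cap. This disproves the convergence theorem stated for that method by Xie et al. (2022). The example uses a specially built distance generating function, and its dimension depends on the horizon. For ordinary Euclidean proximal steps, a period of order $n\log^4 n$ already suffices.

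## 1 Introduction

Regularized empirical risk minimization leads to the composite problem

$$\min_{x}\ F(x):=f(x)+h(x),\qquad f(x):=\frac1n\sum_{i=1}^n f_i(x),\tag{1}$$

where each $f_i$ is convex and $L$-smooth, and $h$ is convex. We write $x^*$ for a minimizer.

**Variance reduction.** SAGA (Defazio et al., 2014) corrects each sampled gradient with a table of earlier gradients. With a constant step-size of order $1/L$, it solves (1) at the rate $O(1/K)$. Its Lyapunov function weights the table according to the step-size, so an increase in the step-size can make an old table costly.

**Adaptive step-sizes.** Tan et al. (2016) brought the step-size of Barzilai and Borwein (1988) to variance reduction. Xie et al. (2022) proposed SAGA-BB, which recomputes such a step-size from the table every $m$ iterations, and recommended $m=n$. Their Theorem 1 asserts an $O(1/K)$ rate for general Bregman geometries whenever $\eta_k\le 1/(9L)$, with no condition on $m$. The proof telescopes Bregman distances with weights $1/\eta_k$, which is justified only for nondecreasing step-sizes.

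The closest later work is Jin et al. (2026). They prove an $O(n/K)$ rate after clipping the step-sizes and forcing them to be nondecreasing. As their Remark 3.3 notes, the method can then never lower its step-size. They do not show whether this restriction is necessary.

**Last iterates.** A change of step-size makes the last iterate of a block important. Shamir and Zhang (2013) bounded the last iterate of SGD by comparing it with earlier iterates, and Harvey et al. (2019) showed that it can be worse than the average. For smooth losses, the bound of Attia et al. (2025) loses a power of the horizon. Schliserman and Koren (2026) reduced this loss to logarithms for Euclidean SGD. These works involve no gradient table, so a bad iterate is not stored and reused.

In control theory, a minimum time between switches is a standard way to preserve stability (Morse, 1996). This suggests the question: *how long must SAGA keep a step-size before it may safely move to any other value below the cap?*

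### 1.1 Contribution

For a cap $c/L$ with $0<c\le1/9$, the answer is governed by

$$\gamma:=\frac{2c}{2+c}.$$

- **A lower bound attained by SAGA-BB.** Let $n$ be large, $n\le m\le n^{1+\gamma-\epsilon}$, and the damping be at least $n^5$. For arbitrarily long horizons, we construct instances on which SAGA-BB respects the cap on every sample path and has exponentially large expected error (Theorem 1). Thus no constant cap can replace the monotonicity condition of Jin et al.
- **A matching upper bound.** If $n$ is large and $m\ge n^{1+\gamma+\epsilon}$, every capped blockwise rule converges, in every norm (Theorem 2). At the cap $1/(9L)$, the critical period is therefore $n^{21/19+o(1)}$.
- **A separation between geometries.** For Euclidean proximal steps, $m\ge Cn\log^4n$ suffices (Theorem 3).

The example interpolates the distance generating function together with the objective, an idea used for deterministic methods by Dragomir et al. (2022). The upper bounds use the comparison device of Shamir and Zhang and the pair-dependent Young inequality of Attia et al. The Euclidean proof couples two runs through common samples, as in Hardt et al. (2016).

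## 2 Algorithm

### 2.1 SAGA with Blockwise Step-Sizes

Let $d$ be a distance generating function (DGF), with Bregman divergence

$$V(x,y)=d(x)-d(y)-\langle\nabla d(y),x-y\rangle .$$

Start from $x_0\in\operatorname{dom}h$ and $\phi_i^0=x_0$. Iteration $k\ge0$ draws an independent uniform index $i\in[n]$ and computes

$$\widetilde\nabla_k=\nabla f_i(x_k)-\nabla f_i(\phi_i^k)+\frac1n\sum_{j}\nabla f_j(\phi_j^k),$$

$$x_{k+1}=\arg\min_x\big\{\eta_k\langle\widetilde\nabla_k,x\rangle+\eta_kh(x)+V(x,x_k)\big\}.\tag{2}$$

It then sets $\phi_i^{k+1}=x_k$ and keeps the other table points. We write $\bar x_K=\frac1K\sum_{k=1}^Kx_k$.

The iterations are divided into consecutive *blocks* of length $m$. An **$(m,c)$-rule** uses one step-size in $(0,c/L]$ throughout each block. That value may be any function of the history before the block.

### 2.2 The Barzilai–Borwein Rule

With $i$ the index drawn at iteration $k$, put $s_k=x_k-\phi_i^k$ and $y_k=\nabla f_i(x_k)-\nabla f_i(\phi_i^k)$. SAGA-BB with damping $\alpha$ assigns to the next block the step-size

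$$\eta=\frac{\sum_k s_k^\top y_k}{\alpha\sum_k y_k^\top y_k},\tag{3}$$

where the sums run over the block just completed. If the denominator vanishes, the step-size is kept.

## 3 Theory in General Norms

### 3.1 Preliminary

**Assumptions.** The space $\mathbf E$ is finite-dimensional, with norm $\|\cdot\|$ and dual norm $\|\cdot\|_*$. Each $f_i$ is convex and $L$-smooth on $\mathbf E$, and $h$ is proper, closed and convex. The DGF is continuously differentiable and 1-strongly convex, so $V(x,y)\ge\frac12\|x-y\|^2$. The *Euclidean case* is $\|\cdot\|=\|\cdot\|_2$ with $d=\frac12\|\cdot\|_2^2$.

**Smoothness.** We use the standard inequality (Nesterov, 2018, Theorem 2.1.5)

$$f_i(u)\ge f_i(x)+\langle\nabla f_i(x),u-x\rangle+\tfrac1{2L}\|\nabla f_i(u)-\nabla f_i(x)\|_*^2.\tag{4}$$

### 3.2 Lower Bound

**Theorem 1 (Short Periods).** *Fix $c\in(0,1/9]$ and $\epsilon>0$. There are $\delta_0>0$ and $n_0$ with the following property. Let*

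$$n\ge n_0,\qquad n\le m\le n^{1+\gamma-\epsilon},\qquad \alpha\ge n^5,$$

*and let $K=Qm(\lceil2\log n\rceil+2)$ for an integer $Q\ge1$. Then there are convex quadratics $f_i$, a function $h$, a smooth DGF and a point $x_0\ne x^*$ that satisfy Section 3.1 in the $\ell_2$ norm, have $F(x^*)=0$, and make SAGA-BB with $\eta_0=c/L$ behave as follows.*

1. *On every sample path, $1/(\alpha L)\le\eta_k\le c/L$ for all $k$.*
2. *With probability at least $(1-n^{-\delta_0})^Q$,*

$$F(\bar x_K)-F(x^*)\ge\frac{n^{\epsilon Q/2-3}}{K}\Big[n\big(F(x_0)-F(x^*)\big)+LV(x^*,x_0)\Big].$$

*In particular, this bound holds in expectation with $\epsilon Q/4$ in place of $\epsilon Q/2$.*

Fixing $n$, $m=n$ and $\alpha=n^5$, and letting $Q$ grow, contradicts Theorem 1 of Xie et al. (2022). Changing the constants in that theorem cannot repair it.

Informally, the example repeats the following cycle. A block with step-size $c/L$ holds the error near a level $\Delta$, then uses sampling noise to raise it to about $n^\gamma\Delta$ at the very end. Rule (3) next selects a tiny step-size, and the table fills with gradients from this bad point. When the large step-size returns, the stored gradients add about $n^{1+\gamma}\Delta/L$ to the Bregman distance. This sustains the level $n^{1+\gamma}\Delta/m$ for a whole block. The proof is in Appendix A.

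### 3.3 Convergence Analysis

We first limit how much the variance can rise within one block. Normalize $L=1$, condition on the history before the block, and number its iterates $0,\dots,m$. Define

$$\Delta_k=\mathbb EF(x_k)-F(x^*),\qquad \sigma_k^2=\frac1n\sum_i\mathbb E\|\nabla f_i(x_k)-\nabla f_i(x^*)\|_*^2 .$$

Define $T_k$ like $\sigma_k^2$, with $\phi_i^k$ in place of $x_k$. Put $S=nT_0+\sum_{k=0}^m\Delta_k$.

**Lemma 1 (Variance Bound).** *Suppose the block has step-size $\eta\le c\le1/9$ and $m/n$ exceeds an absolute constant. Then*

$$\sigma_t^2+T_t\le\Lambda S/m\qquad(m/4\le t\le m)$$

*holds with either of the following values of $\Lambda\ge1$:*

*(a) $\Lambda=C(c,\gamma')\,n^{\gamma'}$, for any fixed $\gamma'\in(\gamma,1)$ and all large $n$;*

*(b) $\Lambda=C\log^2m$ with $C$ absolute, in the Euclidean case.*

The lemma lets us use a Lyapunov function whose weights do not depend on the step-size.

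**Theorem 2 (Long Periods).** *Fix $c\in(0,1/9]$ and $\epsilon>0$. Under the assumptions of Section 3.1, if $n\ge n_0(c,\epsilon)$ and $m\ge n^{1+\gamma+\epsilon}$, every $(m,c)$-rule satisfies*

$$\mathbb E\sum_{k\ge0}\eta_k\big(F(x_{k+1})-F(x^*)\big)\le2V(x^*,x_0)+\frac{50n(1+\log m)}L\big(F(x_0)-F(x^*)\big).\tag{5}$$

*If also $\eta_k\ge1/(\alpha L)$ for all $k$, then for every $K$,*

$$\mathbb EF(\bar x_K)-F(x^*)\le\frac\alpha K\Big[2LV(x^*,x_0)+50n(1+\log m)\big(F(x_0)-F(x^*)\big)\Big].\tag{6}$$

### 3.4 Euclidean Case

**Theorem 3 (Euclidean Steps).** *There is an absolute constant $C$ such that, in the Euclidean case, the conclusions of Theorem 2 hold for every $(m,1/9)$-rule with $n\ge2$ and $m\ge Cn\log^4n$.*

The extra power of $n$ in Theorem 1 is therefore caused by the DGF, since both theorems use the $\ell_2$ norm.

## 4 Conclusion

For Bregman proximal SAGA with cap $c/L$ and $c\le1/9$, the worst-case critical update period has exponent $1+2c/(2+c)$. The lower bound needs large damping, a composite term, and a DGF tailored to the horizon in very high dimension. It does not cover the entropy DGF or the Euclidean experiments of Xie et al. with $\alpha=2$. We also leave open whether the logarithms in Theorem 3 can be removed.

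## Appendix A. Proof of Theorem 1

We prescribe a random trajectory, prove an inequality along its paths, and use that inequality to build an instance on which SAGA-BB follows the trajectory. Notation introduced here is local to this appendix.

### A.1 Parameters

We may assume $\epsilon\le\gamma$. Choose $\beta\in(0,\gamma/2)$ and small $\delta,\zeta>0$ such that, with $c_1=(1-3\zeta)c$,

$$1-\delta+2\beta(1-2\delta)>1+\gamma-\frac\epsilon2,\qquad \beta<\frac{c_1}{2+c_1}.\tag{7}$$

All estimates below are for large $n$, uniformly in $m,\alpha,Q$. Set

$$\lambda=\frac1{\log n},\quad M=\lceil\log^3n\rceil,\quad N=\lfloor n^{1-\delta}\rfloor,\quad N_0=\lceil n^\delta\rceil,\quad b=\lceil2/\delta\rceil,$$

$$L=1+\lambda,\qquad a=\frac cL,\qquad \eta'=\frac1{\alpha L},\qquad P=\lceil2\log n\rceil+1.$$

There are $Q$ cycles. Each consists of one *fast* block with step-size $a$, followed by $P$ *slow* blocks with step-size $\eta'$. Note that $Pm\le n^2$ and $\eta'\le n^{-5}$. Within a cycle, step $l$ leads from time $l-1$ to time $l$.

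Put $l_0=m-N$ and $l_1=l_0+M+1$. In cycle $q$, define

$$\rho_l=\begin{cases}0,&l\le l_0,\\ R_q\big(1+\frac{m-l}{N_0}\big)^{-\beta},&l_0<l\le m,\end{cases}\qquad \underline\rho=\rho_{l_0+1},\qquad\Theta=\frac{\underline\rho^2}{\lambda^2}.$$

Here $R_1=1$. For $q\ge2$, the scale $R_q$ is determined by

$$\Theta=\lambda^9R_{q-1}^2N/m.\tag{8}$$

These definitions and (7) give

$$R_q^2\ge n^{\epsilon/2}R_{q-1}^2,\qquad \underline\rho^2\ge n^{-2\beta}R_q^2.\tag{9}$$

### A.2 The reference trajectory

A state $w$ consists of $Q$ *units* $w^p=(r^p,z^p)\in\mathbb R\times\mathbb R^n$. Write $|\cdot|$ for the ordinary Euclidean norm. The working norm is

$$\|w\|^2=\sum_p\big((r^p)^2/\lambda+|z^p|^2\big),$$

with inner product $(\cdot,\cdot)$. Let $f_i^0(w)=\frac12\sum_p(r^p+z_i^p)^2$. In the working inner product, its Hessian is $L$ times an orthogonal projection.

For one unit, let $t_i$ be the residual $r+z_i$ stored in table entry $i$, and let $\bar t$ be the mean of these residuals. When $i$ is drawn, the SAGA estimator has components

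$$g^r=r+z_i-t_i+\bar t,\qquad g^z=(r+z_i-t_i)e_i+t/n.$$

Start with zero state and table, and update the table as in SAGA. Slow steps leave $w$ unchanged. Fast step $l$ of cycle $q$ acts as follows.

- Units $p>q$ remain zero.
- Each unit $p<q$ moves to the minimizer over $u\in[-R_p,R_p]^{n+1}$ of
$$a\langle g,u\rangle+\tfrac{\lambda^2}2|u|^2+\tfrac12\|u-w^p_{l-1}\|^2.$$
- Unit $q$, written $(r,z)$, moves to
$$r_l=\rho_l,\qquad z_l=\operatorname{Proj}_{[-\rho_l/2,\,0]^n}\frac{z_{l-1}-ag^z}{1+\lambda}.$$

During this fast block, unit $q$ has $0\le t_i\le\rho_l$, with at most $N$ nonzero entries. Hence, at step $l$,

$$g^r\le(1+N/n)\rho_l.\tag{10}$$

Call the draws at steps $l_0+2,\dots,m$ the *ramp draws*. A sequence of $K$ indices is *good* if the following conditions hold in every cycle $q$.

- **(G1)** Among any $M$ consecutive ramp draws, at most $b$ repeat an earlier ramp draw of the cycle.
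- **(G2)** If $q\ge2$, then for each $2\le l\le N+1$, at least half of draws $2,\dots,l$ are *new*. A draw is new if its index occurs neither earlier in cycle $q$ nor among the ramp draws of cycle $q-1$.
- **(G3)** Every index is drawn during the first $P-1$ slow blocks.

Conditionally on earlier cycles, the three failure probabilities are at most

$$N(MN/n)^{b+1},\qquad\sum_{k\ge1}2^k(2N/n)^{k/2},\qquad 1/n.$$

The sequence is therefore good with probability at least $(1-n^{-\delta/3})^Q$. We take $\delta_0=\delta/3$.

**Lemma 2.** *The following hold in cycle $q$ of a good sequence.*

*(a) For $l_1\le l\le m$, we have $|z_l|^2\ge(1-o(1))a^2\rho_l^2/(2\lambda)$.*

*(b) For $l_1\le j<m$, we have $|z_{j+1}-z_j|\ge a\lambda\rho_j/3$.*

*(c) Let $j\ge l_1$ and $j+M<l\le m$. Let $z'$ be the value of $z_j$ under any good sequence with the same trajectory through time $j-1$. Then*

$$|z_l-z'|^2\ge(1-o(1))\,a^2(\rho_l^2+\rho_j^2)/(2\lambda).$$

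*(d) If $q\ge2$ and draw $l\le N+1$ is new, then $|w_l-w_{l-1}|\ge a\lambda R_{q-1}/3$.*

*Proof.* Before its first ramp draw, coordinate $i$ has $z_i=t_i=0$. A first ramp draw at step $l$ sets $z_i=-a\rho_{l-1}/(1+\lambda)$. The coordinate then stays strictly negative, because $t_i\le r$.

When $i$ is not drawn, $|z_i|$ becomes $(|z_i|+at_i/n)/(1+\lambda)$. A coordinate absent from the last $M$ draws therefore satisfies

$$|z_{l,i}|\le\rho_l\big((1+\lambda)^{-M}+(n\lambda)^{-1}\big)\le\rho_ln^{-1/2}.\tag{11}$$

Consider the window of $M$ draws ending at $l\ge l_1$. By (G1), all but $2b$ of them are first ramp draws whose index is not drawn again by time $l$. Such a draw at step $l-k+1$ gives

$$|z_{l,i}|\ge(1-o(1))a\rho_l(1+\lambda)^{-k}.$$

The sum $\sum_{k=1}^M(1+\lambda)^{-2k}$ is $(1-o(1))/(2\lambda)$, even after $O(b)$ terms are deleted. This proves (a).

For (b), two such coordinates have $k\le2b+2$ at time $j$. One of them is not drawn at step $j+1$. It moves by $(\lambda|z_{j,i}|-at_i/n)/(1+\lambda)\ge a\lambda\rho_j/3$.

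For (c), the set of ramp indices drawn through time $j-1$ is the support of $z_{j-1}$, so it is the same for both sequences. Thus $z'$ vanishes on all but at most one of the coordinates used in (a) at time $l$. These coordinates give the $\rho_l^2$ term.

Of the coordinates used in (a) for $z'$, at most $b+1$ occur in the window ending at $l$. On the others, (11) gives $|z_{l,i}|\le\rho_jn^{-1/3}$. They form a disjoint set and give the $\rho_j^2$ term.

For (d), consider unit $q-1$ and put $R=R_{q-1}$. Its table entries lie in $[-2R,2R]$. By (G3), all but at most $2N$ of them equal $R$, so $\bar t=(1+o(1))R$. A new index has $t_i=R$ and $|z_i|\le aRN/n$. Hence

$$g^z_i=r-R+o(R),\qquad g^r=r+o(R).$$

If $r\le R/2$, the update increases $z_i$ by at least $aR/3$. Otherwise it replaces $r$ by $(r-a\lambda g^r)/(1+\lambda^3)$, a decrease of at least $a\lambda R/3$. ∎

### A.3 An inequality along paths

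Form the finite tree whose nodes are the initial segments of trajectories of good sequences. Let $w_v$ be the last state of node $v$, and let $v^-$ be its parent. A node is fast or slow according to the step that produced it. The root counts as fast, at time $0$ of cycle 1. Nodes at time $1$ of a cycle $q\ge2$ are called *exceptional*.

We now assign the intended values of $h$. Put $\psi(w)=\frac{\lambda^2}{2a}|w|^2$, and set $h_v=\psi(w_v)$ at slow nodes. At a fast node at time $l$ of cycle $q$, whose unit $q$ is $(r_v,z_v)$, set

$$h_v=\sum_{p<q}\psi(w_v^p)+\frac\lambda{2a}|z_v|^2+H_l.$$

Here $H_l=0$ at exceptional nodes, and otherwise

$$H_l=\begin{cases}\Theta\min\{M+1,\ l_1-l\},&l<l_1,\\-(1-\zeta)a\rho_l^2/4,&l\ge l_1.\end{cases}$$

Every node has $h_v\ge\psi(w_v)\ge0$. Non-exceptional fast nodes satisfy the stronger bound

$$h_v\ge\psi(w_v)+\lambda\underline\rho^2.\tag{12}$$

For $l<l_1$ this follows from $H_l\ge\Theta$ and $\rho_l\le2\underline\rho$. For $l\ge l_1$ it follows from Lemma 2(a).

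Add one element $o$ outside the tree, with $w_o=0$ and $h_o=0$. It will be the minimizer. For any $v$ and any non-root node $u$, define

$$\Gamma(v,u)=\min_g\big[(w_{u^-}-w_u,\,w_u-w_v)-\eta\langle g,w_u-w_v\rangle+\eta(h_v-h_u)\big].$$

Here $\eta\in\{a,\eta'\}$ is the step-size leading to $u$, and $g$ ranges over the estimators at that step under good sequences passing through $u$.

For $s$ below $v^-$, let $\Sigma(v,s)$ be the sum of $\Gamma(v,u)$ along the path from $v^-$ to $s$, excluding $v^-$ and including $s$. When $v$ is $o$ or the root, take $v^-$ to be the root.

**Lemma 3.** *For every tree node $v$, we have $\Sigma(v,s)\ge0$, with strict inequality if $s\ne v$ is a sibling of $v$. Also $\Sigma(o,s)\ge-m$.*

*Proof.* Fix $v$ and a path. We bound the partial sums separately in each cycle $q$. If $v$ is a slow node of cycle $q$, its terms in that cycle vanish. The remaining possibilities are:

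- $v$ is *old*: it is $o$, a node of an earlier cycle, or an exceptional node of cycle $q$. Then unit $q$ of $w_v$ is zero. Put $H_v=0$.
- $v$ is *current*: it is a non-exceptional fast node at time $j$ of cycle $q$. Put $H_v=H_j$. Only times $l\ge j$ enter the sum.

Write $(r_v,z_v)$ for unit $q$ of $w_v$, and $\Gamma_l$ for the term at time $l$.

*Fast steps.* Each unit $p<q$ of $w_v$ lies in its box. The optimality condition for that unit, together with its $\psi$ terms, contributes at least

$$\lambda^2\langle w_l^p,w_l^p-w_v^p\rangle+\tfrac{\lambda^2}2\big(|w_v^p|^2-|w_l^p|^2\big)=\tfrac{\lambda^2}2|w_l^p-w_v^p|^2.$$

Likewise $z_v\in[-\rho_l/2,0]^n$, so $z$ contributes at least $\frac\lambda2|z_l-z_v|^2$. The coordinate $r$ contributes

$$-\big(\lambda^{-1}(\rho_l-\rho_{l-1})+ag^r\big)(\rho_l-r_v).$$

Using (10) and $0\le r_v\le\rho_l$, we obtain

$$\Gamma_l\ge\tfrac{\lambda^2}2|w_l-w_v|^2+X_l,\tag{13}$$

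$$X_l:=\tfrac{\lambda-\lambda^2}2|z_l-z_v|^2-\pi_l(\rho_l-r_v)+a(H_v-H_l).$$

Here $\pi_l=(1+\zeta)a\rho_l$, except that $\pi_{l_0+1}=2\underline\rho/\lambda$. At a sibling of $v$ we have $X_l\ge0$. Distinct siblings are fast and have distinct states, which proves the strict inequality in the lemma.

The sequence $\rho_k$ is nondecreasing. Since $2\beta<1$, the average of $\rho_k^2$ over $(j,m]$ is $O(\underline\rho^2)$ for every $j<l_1$. Consequently,

$$\sum_{k=j+1}^l\pi_k\rho_k\le a\Theta(l-j)\qquad(j<l_1,\ j<l\le m).\tag{14}$$

*Slow steps.* The boxes and (9) give $|g+\nabla\psi(w_m)|\le nR_q$ and $D:=|w_m-w_v|\le nR_q$. By convexity of $\psi$,

$$\Gamma_l\ge\eta'\big(h_v-\psi(w_v)-nR_qD\big).\tag{15}$$

*Case 1: $v$ is old.* Suppose $q\ge2$. Then $X_1\ge0$, and (14) gives

$$\sum_{k\le l}X_k\ge-(M+2)\Theta(l-1).$$

By (15), all slow steps together lose at most $R_q^2/n\le\Theta$. On the other hand, (G2), Lemma 2(d) and (8) give

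$$\frac{\lambda^2}2\sum_{k=1}^l|w_k-w_v|^2\ge\frac{\lambda^2}8\sum_{k=2}^l|w_k-w_{k-1}|^2\ge\lambda^5R_{q-1}^2\min\{l-1,N\}\ge\lambda^{-4}\Theta(l-1).$$

Since $\lambda^{-4}\ge M+3$, every partial sum in the cycle is nonnegative.

If $q=1$, then $v=o$. The same loss estimates bound the partial sums below by $-(M+3)\Theta m\ge-m$, because $(M+3)\Theta=o(1)$ in cycle 1.

*Case 2: $v$ is current.* We first show that all partial sums of $X_l$ in the fast block are nonnegative.

If $j<l_1$, then $H_j\ge H_l$ for $l\ge j$, and $H_j-H_l\ge\Theta$ for $l>\max\{j,l_0\}$. The claim follows from (14), applied from time $\max\{j,l_0\}$.

Now let $j\ge l_1$. We have $X_j\ge0$. The negative terms with $j<l\le j+M$ total at most $O(M^2/N_0)\rho_j^2$ in absolute value. By Lemma 2(b), the first terms of $X_j$ and $X_{j+1}$ already total at least

$$\tfrac{\lambda-\lambda^2}4|z_{j+1}-z_j|^2\ge\lambda^4\rho_j^2.$$

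This handles partial sums ending by time $j+M$. For later times, Lemma 2(c) gives

$$X_l\ge(1-\zeta)\tfrac{a^2}2\rho_l^2-(1+\zeta)a\rho_l(\rho_l-\rho_j)\ge(1+\zeta)a\rho_l\big[\rho_j-(1-\tfrac{c_1}2)\rho_l\big].$$

Put $\tau=N_0+m-l$ and $J=N_0+m-j$. Up to a common positive factor, the last expression is

$$\tau^{-\beta}\big[J^{-\beta}-(1-\tfrac{c_1}2)\tau^{-\beta}\big].$$

As $\tau$ decreases from $J-M-1$ to $1$, this changes sign at most once, from positive to negative. Its total over that range is

$$J^{1-2\beta}\Big[\frac1{1-\beta}-\frac{1-c_1/2}{1-2\beta}+o(1)\Big],$$

which is positive by (7). All its partial sums are therefore nonnegative, proving the claim.

It remains to cover the slow steps. We have not used the term $\frac{\lambda^2}2D^2$ in (13) at time $m$. By (12) and (15), this term and the first $k\le n^2$ slow terms total at least

$$\frac{\lambda^2}2D^2+k\eta'(\lambda\underline\rho^2-nR_qD)\ge k\eta'\Big(\lambda\underline\rho^2-\frac{k\eta'n^2R_q^2}{2\lambda^2}\Big)\ge0.$$

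The last inequality uses $k\eta'n^2\le1/n$ and (9). Summing over cycles completes the proof. ∎

### A.4 The instance

**Prescribed divergences.** Add $\iota(K-\operatorname{depth}v)$ to $h_v$ at every tree node, and recompute $\Gamma$ and $\Sigma$. For small $\iota>0$, Lemma 3 gives $\Sigma(v,s)>0$ for every tree node $v$ and every $s\ne v$ strictly below $v^-$. Also $\Sigma(o,s)>-m-1$ and $h_{\rm root}\le1$.

For small $\kappa>0$ and large $\Omega$, define $B(v,v)=0$ and, for $s\ne v$:

- $B(v,o)=1$;
- $B(o,s)=m+1+\Sigma(o,s)-2\kappa\operatorname{depth}s$;
- $B(v,v^-)=\kappa$ for a non-root node $v$;
- $B(v,s)=\Sigma(v,s)-2\kappa\operatorname{dist}(v^-,s)$ for a tree node $v$ and $s$ strictly below $v^-$;
- $B(v,s)=\Omega(K+1-\operatorname{depth}s)$ in the remaining cases.

All off-diagonal values are positive. For every non-root node $u$ and every $v\ne u$,

$$\Gamma(v,u)+B(v,u^-)-B(v,u)-B(u,u^-)>0.\tag{16}$$

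Indeed, if $u$ is strictly below $v^-$, substitution and $\Gamma(v,v)=0$ show that the left side is at least $\kappa$. Otherwise $B(v,u^-)-B(v,u)\ge\Omega-\kappa$, and a large $\Omega$ suffices.

**The objective.** Append one coordinate $p_v$ for each tree node, and use the norm $(\|w\|^2+|p|^2)^{1/2}$. Rescaling the $r$ coordinates makes this the $\ell_2$ norm. Rule (3) is evaluated in those rescaled coordinates.

Call a node *soft* if the step leaving it belongs to the last block of a cycle. For small $\theta>0$, put

$$(\theta_v,\mu_v)=\begin{cases}(\theta,\ L/(c\alpha)),&v\text{ soft},\\(\theta^2,\ L),&\text{otherwise}.\end{cases}$$

The points $\xi_o=0$ and $\xi_v=(w_v,\theta_ve_v)$ are affinely independent. Set

$$f_i(w,p)=f_i^0(w)+\frac12\sum_v\mu_vp_v^2.$$

Let $h$ be the indicator of the simplex with vertices $\xi_v$, including $\xi_o$, plus a linear function taking the value $h_v$ at $\xi_v$. Then $F\ge0=F(0)$, so we may take $x^*=0$. Start at $x_0=\xi_{\rm root}$.

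Every Hessian has eigenvalues in $\{0,L/(c\alpha),L\}$. Thus

$$y_k^\top y_k/L\le s_k^\top y_k\le(c\alpha/L)\,y_k^\top y_k$$

on every sample path. This proves the first assertion of the theorem.

**The DGF.** Choose affine functions $A_s$ with $A_s(\xi_v)=-B(v,s)$. Their maximum equals $A_v$ near $\xi_v$. Convolve this maximum with an even smooth probability density of sufficiently small support. The result $\omega$ is smooth and convex, and still equals $A_v$ near each $\xi_v$. Hence $d=\frac12\|\cdot\|^2+\omega$ is 1-strongly convex, and

$$V(\xi_v,\xi_s)=\tfrac12\|\xi_v-\xi_s\|^2+B(v,s).$$

**The step-sizes.** Suppose the iterates have so far visited the vertices along a good trajectory. We compute the ratio $\sum s_k^\top y_k/\sum y_k^\top y_k$ of a completed block as $\theta\to0$.

If some $y_k$ has a nonzero $w$ part, the ratio tends to $1/L$. This covers every fast block, because of its first ramp draw.

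Consider a slow block of cycle $q$ other than the last. Its residuals in unit $q$ are at least $R_q/2$, whereas every stored soft node has residual zero there. If all the $w$ parts of the $y_k$ vanish, no soft node is therefore involved. Since $p$ changes at every step, the ratio is then exactly $1/L$.

In the last slow block, all $w$ parts vanish by (G3). Each $s_k$ has a soft coordinate of size $\theta$, while its non-soft coordinates have size at most $\theta^2$. The ratio tends to $c\alpha/L$.

Thus (3) returns the prescribed step-size $a$ or $\eta'$, up to an error that vanishes with $\theta$.

**The iterates.** Suppose the current iterate is $\xi_{u^-}$ and the reference trajectory moves to $u$. Consider the derivative of the objective in (2) at $\xi_u$ in the direction $\xi_v-\xi_u$. The three-point identity reads

$$\langle\nabla d(\xi_u)-\nabla d(\xi_{u^-}),\xi_v-\xi_u\rangle=V(\xi_v,\xi_{u^-})-V(\xi_v,\xi_u)-V(\xi_u,\xi_{u^-}).$$

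It shows that the limit of this derivative as $\theta\to0$ is at least the left side of (16).

There are finitely many good sequences and vertices, so one $\theta>0$ makes all these derivatives positive. The minimizer in (2) is then exactly $\xi_u$. By induction, SAGA-BB follows the tree on every good sequence.

**The error.** On the simplex, $h$ is linear and nonnegative. It is at least $\Theta$ at time $2$ of cycle $Q$. By (9), every good sequence therefore gives

$$F(\bar x_K)\ge h(\bar x_K)\ge n^{\epsilon Q/2-1}/K.$$

For small $\theta$, we have $F(x_0)\le2$ and $V(x^*,x_0)\le m+2$. Hence $nF(x_0)+LV(x^*,x_0)\le n^2$, proving the second assertion. The expectation bound follows from $1-n^{-\delta_0}\ge n^{-\epsilon/4}$. ∎

If $h$ is required to be real-valued, replace the indicator by a sufficiently large multiple of the distance to the simplex. This preserves $h\ge0$ and the finitely many proximal steps used above.

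## Appendix B. Proof of Lemma 1

### B.1 Inequalities within a block

Subtract from each $f_i$ its affine approximation at $x^*$, add the average of these approximations to $h$, and subtract $F(x^*)$ from $h$. The iterates do not change. Now $f_i,h\ge0$, all vanish at $x^*$, and $\nabla f_i(x^*)=0$.

Write $G(x)=(\nabla f_i(x))_i$, $g^k=(\nabla f_i(\phi_i^k))_i$ and $\|g\|_n^2=\frac1n\sum_i\|g_i\|_*^2$. Put

$$W_k=\mathbb E\|g^k-G(x_k)\|_n^2,\qquad\delta_{jk}^2=\mathbb E\|G(x_j)-G(x_k)\|_n^2.$$

Inequality (4) and the table update give

$$\sigma_k^2\le2\Delta_k,\qquad T_{k+1}=(1-\tfrac1n)T_k+\tfrac1n\sigma_k^2,\qquad\sum_{k=0}^m(\sigma_k^2+T_k)\le4S.\tag{17}$$

Let $u=x^*$, or $u=x_j$ with $j\le k$. The optimality condition for (2), unbiasedness and (4) yield

$$\begin{aligned}&\mathbb E\big[f(x_k)+h(x_{k+1})-F(u)+\tfrac12\|G(x_k)-G(u)\|_n^2\big]\\&\quad\le\mathbb E\Big[\frac{V(u,x_k)-V(u,x_{k+1})}\eta+\langle\widetilde\nabla_k,x_k-x_{k+1}\rangle-\frac{\|x_{k+1}-x_k\|^2}{2\eta}\Big].\end{aligned}\tag{18}$$

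We estimate the inner product in three ways.

*Centering at $\nabla f(u)$.* We have

$$\mathbb E\|\widetilde\nabla_k-\nabla f(u)\|_*^2\le3\mathbb E\|G(x_k)-G(u)\|_n^2+6\mathbb E\|g^k-G(u)\|_n^2.$$

By the table recursion, the sum over $j\le k<t$ is at most

$$9\sum_{k=j}^{t-1}\mathbb E\|G(x_k)-G(u)\|_n^2+6n\,\mathbb E\|g^j-G(u)\|_n^2.$$

Young's inequality multiplies this by $\eta/2$. Since $9\eta\le1$, the first term is absorbed by the left side of (18). With $u=x^*$ and $\bar\Delta=\frac1m\sum_{k=1}^m\Delta_k$, we obtain

$$\mathbb EV(x^*,x_m)+\eta(m\bar\Delta-\Delta_m)\le V(x^*,x_0)+3\eta^2nT_0.\tag{19}$$

With $u=x_j$, the terms $\langle\nabla f(x_j),x_k-x_{k+1}\rangle$ telescope. Smoothness gives $f(x_t)-f(x_j)-\langle\nabla f(x_j),x_t-x_j\rangle\le V(x_j,x_t)$. Therefore

$$\sum_{k=j+1}^t(\Delta_k-\Delta_j)\le3\eta nW_j\le2n(\Delta_j+T_j).\tag{20}$$

*Centering at $\nabla f(x_k)$.* Use smoothness to replace $f(x_k)$ by $f(x_{k+1})$ in (18), together with

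$$\tfrac12\delta_{jk}^2\ge\tfrac14\delta_{j,k+1}^2-\tfrac12\mathbb E\|x_{k+1}-x_k\|^2.$$

We have $\frac1{2\eta}-1\ge\frac1{4\eta}$ and $\mathbb E\|\widetilde\nabla_k-\nabla f(x_k)\|_*^2\le8(\sigma_k^2+T_k)$. Young's inequality gives

$$\frac{\mathbb EV(x_j,x_t)}\eta+\sum_{k=j+1}^t\big(\Delta_k-\Delta_j+\tfrac14\delta_{jk}^2\big)\le8\eta\sum_{k=j}^{t-1}(\sigma_k^2+T_k).\tag{21}$$

*No centering.* Use $\mathbb E\|\widetilde\nabla_k\|_*^2\le(\sigma_k+2\sqrt{T_k})^2$ and $\delta_{jk}\ge|\sigma_k-\sigma_j|$. Sum (18) over $j\le k\le t$, extending the block by one hypothetical step if $t=m$. Since $0\le h\le F$,

$$\sum_{k=j}^t\big(\Delta_k-\Delta_j+\tfrac12(\sigma_k-\sigma_j)^2\big)\le\Delta_j+\frac\eta2\sum_{k=j}^t\big(\sigma_k+2\sqrt{T_k}\big)^2.\tag{22}$$

### B.2 Part (a)

**Step 1: windows of length proportional to $n$.** Let $\ell$ be a large absolute integer multiple of $n$. For $\ell\le t\le m$, let $P_t$ be the average of $\Delta_k$ over $(t-\ell,t]$, and put $P^*=\max_t tP_t$.

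Fix $t$, and let $A_j$ be the average of $\Delta_k$ over $[j,t]$. By (20),

$$A_{j+1}-A_j=\frac{A_{j+1}-\Delta_j}{t-j+1}\le\frac{2n(\Delta_j+T_j)}{(t-j)^2}.$$

Sum over $0\le j\le t-\ell$, and expand $T_j$ using (17). For $k\le j\le t-\ell$, we have

$$(t-j)^{-2}\le\big(1+(j-k)/n\big)^2(t-k)^{-2}.$$

The geometric weights in (17) absorb the extra factor at constant cost. The terms with $k\le t/2$ and the $T_0$ term contribute $O(S/t)$. Thus, with $C$ absolute and independent of $\ell$,

$$P_t\le\frac{CS}t+Cn\sum_{t/2<k\le t-\ell}\frac{\Delta_k}{(t-k)^2}.$$

Cover the last sum by windows ending at $t-i\ell>t/2$, with $i\ge1$. Each has average at most $2P^*/t$. Summing $i^{-2}$ gives $P^*\le CS+C'(n/\ell)P^*$.

Fix $\ell/n\ge2C'$. Then $P_t=O(S/t)$. Splitting the expansion of $T_t$ into the same windows, now with $i\ge0$, also gives $T_t=O(S/t)$.

**Step 2: the last $n$ iterations.** Fix $t\ge m/4$. Choose $c'\in(c,1)$ with $2c'/(2+c')<\gamma'$, and put $\beta=\gamma'/2$. For $1\le u\le n$, write

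$$D_u=\Delta_{t+1-u},\qquad \tfrac12\sigma_{t+1-u}^2=\vartheta_uD_u,\quad\vartheta_u\in[0,1].$$

Step 1 gives $\sum_{u\le n}D_u=O(nS/m)$, and $T_k=O(S/m)$ on this window.

Apply (22) with $j=t+1-\tau$. Bound each term of its last sum, including the factor $\eta/2$, by $\frac{c'}2\sigma_k^2+O(S/m)$. For $k=t+1-u$ and $\chi=(u/\tau)^\beta$, use

$$(\sigma_k-\sigma_j)^2\ge(1-\chi)\sigma_k^2-(\chi^{-1}-1)\sigma_j^2.$$

Since $\sum_{u\le\tau}(\tau/u)^\beta\le\tau/(1-\beta)$, we obtain

$$\sum_{u=1}^\tau\Big[1+\vartheta_u\big(1-c'-(u/\tau)^\beta\big)\Big]D_u-\Big(\frac\tau{1-\beta}+1\Big)D_\tau\le O(\tau S/m).\tag{23}$$

Each square bracket lies in $[1-c',2]$. Multiply (23) by $\tau^{\gamma'-2}$ and sum over $\tau_0\le\tau\le n$, where the constant $\tau_0\ge2$ is chosen below. The right side totals $O(n^{\gamma'}S/m)$.

Add to both sides the weighted square-bracket terms with $\tau>n$ and $u\le n$. They total $O(n^{\gamma'-1}\sum_uD_u)$, which has the same order. For $u\ge\tau_0$, the resulting coefficient of $D_u$ is $u^{\gamma'-1}$ times

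$$\frac1{1-\gamma'}-\frac1{1-\beta}+\vartheta_u\Big(\frac{1-c'}{1-\gamma'}-\frac1{1-\beta}\Big)+O(1/u).$$

The main term is positive at $\vartheta_u=0$. At $\vartheta_u=1$ it equals

$$\frac{2-c'}{1-\gamma'}-\frac2{1-\gamma'/2},$$

which is positive because $\gamma'>2c'/(2+c')$. All these coefficients are therefore nonnegative for a large constant $\tau_0$.

The coefficients with $u<\tau_0$ are positive, and that of $D_1$ is bounded below by a positive constant. Hence $\sigma_t^2\le2D_1=O(n^{\gamma'}S/m)$. Together with Step 1, this proves (a).

### B.3 Part (b)

Run two copies of Euclidean SAGA, with states $(x,g)$ and $(x',g')$, using the same draws. Put

$$Z=\tfrac12\|x-x'\|^2+3\eta^2n\|g-g'\|_n^2.$$

The proximal map is nonexpansive, and (4) gives

$$\langle\nabla f(x)-\nabla f(x'),x-x'\rangle\ge\|G(x)-G(x')\|_n^2.$$

The difference of the estimators has second moment at most $3\|G(x)-G(x')\|_n^2+6\|g-g'\|_n^2$. Including the table update, one step satisfies

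$$\mathbb EZ^+\le Z-\big(\eta-\tfrac92\eta^2\big)\|G(x)-G(x')\|_n^2\le Z-\tfrac\eta2\|G(x)-G(x')\|_n^2.\tag{24}$$

Start the copies from the states of one run at times $j$ and $j+p$, and continue with common fresh draws. After $k$ steps, their marginal laws are those of the original run at times $j+k$ and $j+p+k$.

Inequality (21) bounds the initial distance between the iterates. Each changed table entry had its old value read and its final value written between times $j$ and $j+p$. Therefore

$$n\,\mathbb E\|g^{j+p}-g^j\|_n^2\le2\sum_{k=j}^{j+p-1}(\sigma_k^2+T_k).$$

Summing (24) and using the reverse triangle inequality gives

$$\sum_{k=j}^{m-p}(\sigma_{k+p}-\sigma_k)^2\le2p\Delta_j+C\sum_{k=j}^{j+p-1}(\sigma_k^2+T_k).$$

For $p\le m/32$, average over $0\le j\le m/16$ to obtain

$$\sum_{m/16\le k\le m-p}(\sigma_{k+p}-\sigma_k)^2=O(pS/m).$$

Fix $t\ge m/8$. By Cauchy–Schwarz, the averages of $\sigma_k$ over $(t-p,t]$ and $(t-2p,t]$ differ by $O(\sqrt{S/m})$. Double $p$ from $1$ until it exceeds $m/32$. The final average is $O(\sqrt{S/m})$ by (17). Thus $\sigma_t^2=O(S\log^2m/m)$.

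Finally, for $t\ge m/4$, recursion (17) gives

$$T_t\le\max_{m/8\le k\le m}\sigma_k^2+O\big(e^{-m/(8n)}S/n\big)=O(S\log^2m/m).$$

This proves (b). ∎

## Appendix C. Proof of Theorems 2 and 3

Keep the normalization and notation of Appendix B, and put $H=1+\log m$. Under either theorem's hypothesis, Lemma 1 provides a $\Lambda$ such that

$$m\ge C_*H^2\Lambda n,\tag{25}$$

where $C_*$ is as large an absolute constant as we need. For Theorem 2, choose $\gamma'<\gamma+\epsilon$.

Consider the Lyapunov function

$$\Phi_k=V(x^*,x_k)+n\|g^k-G(x_k)\|_n^2+25HnF(x_k).$$

We show that every block satisfies

$$\mathbb E\Phi_m\le\Phi_0-\tfrac12\eta m\bar\Delta.\tag{26}$$

**Comparing with the end of the block.** Put $Y=128\eta H\Lambda S/m$. For $t\ge m/2$ and $j<t$, the right side of (21) is at most $(t-j)Y/H$. This follows from Lemma 1 if $j\ge m/4$, and from (17) otherwise.

Run an auxiliary chain on the integers, starting at $j$. From $J<t$, it moves to a uniform element $J'$ of $\{J+1,\dots,t\}$. The expected number of moves before it reaches $t$ is the harmonic number of order $t-j$, which is at most $H$.

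By (21), the conditional mean of $\Delta_{J'}-\Delta_J+\frac14\delta_{JJ'}^2$ at each move is at most $Y/H$. The triangle inequality and Cauchy–Schwarz give $\delta_{jt}^2\le H\,\mathbb E\sum\delta_{JJ'}^2$, where the sum runs over the moves. Hence

$$\Delta_t+\frac{\delta_{jt}^2}{4H}\le\Delta_j+Y\qquad(j\le t,\ m/2\le t\le m).\tag{27}$$

In particular, $D:=\Delta_0-\Delta_m+2Y$ is nonnegative, and

$$\Delta_m\le\bar\Delta+Y,\qquad\Delta_0\le\bar\Delta+D.\tag{28}$$

**The table.** Applying (27) to $(0,k)$ and $(k,m)$ gives $\delta_{0k}^2\le4HD$ for $k\ge m/2$. Applying (21) to $(0,m)$ and using (28) gives $\delta_{0k}^2\le4mD$ for every $k$. Also,

$$\mathbb E\|g^m-G(x_0)\|_n^2=(1-\tfrac1n)^mW_0+\sum_{k<m}\tfrac1n(1-\tfrac1n)^{m-1-k}\delta_{0k}^2.$$

By (25), the weights with $k<m/2$ total at most $1/m$. The right side is therefore at most $W_0/8+8HD$. It follows that

$$W_m\le\tfrac14W_0+24HD.\tag{29}$$

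**The decrease.** By (28),

$$T_0\le2W_0+4\Delta_0\le2W_0+4D+4\bar\Delta.$$

Thus $S\le5(nW_0+nD+m\bar\Delta)$, and (25) implies

$$51HnY\le\tfrac14(nW_0+nD+\eta m\bar\Delta).$$

Combining (19), (28) and (29), we obtain

$$\begin{aligned}\mathbb E\Phi_m-\Phi_0&\le-\eta(m-1)\bar\Delta+3\eta^2n(2W_0+4D+4\bar\Delta)-\tfrac34nW_0-HnD+51HnY\\&\le-\eta\big(\tfrac34m-1-\tfrac43n\big)\bar\Delta\le-\tfrac12\eta m\bar\Delta.\end{aligned}$$

This proves (26).

Each block's step-size is determined before the block begins, so we may take total expectations and sum (26) over all blocks. The initial table equals $G(x_0)$, and $\Phi\ge0$. Restoring $L$ gives (5). Inequality (6) follows from $\eta_k\ge1/(\alpha L)$ and Jensen's inequality. ∎
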